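# Betting Against the Trend: Dimension-Free Monitoring of Supermartingale Certificates

Claude

*Autonomous unpublished manuscript*

## Abstract

A betting monitor detects a local violation of a supermartingale certificate only if it bets at the right states, and learning these states is costly in high dimension. We ask whether the last few steps of the run can locate the violation instead. We show that they can when the deployed system is close to time-reversible, provided that they are used with the sign opposite to that of existing temporal predictors. At false-alarm level $\delta$, monitors built from restarted or switching stakes need $\Omega(1/\delta)$ steps on every stationary reversible system, however badly it violates the certificate. A two-counter monitor that bets after *decreases* needs $O(\log(1/\delta))$ steps once the variance of the drift exceeds the allowed drift. We compute the optimal detection rate, uniformly over state spaces, and prove that this monitor attains it exactly. We also determine the rate for slowly varying drifts up to a logarithm, and show that reversibility is worth precisely one extra sample from the current state.

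## 1 Introduction

A supermartingale certificate proves a property of a stochastic system by bounding the expected one-step change of a function of its state. The deployed system may differ from the model for which this bound was verified. Giacobbe et al. (2026) therefore monitor the bound at runtime. Their monitor bets on increases of the certificate and raises an alarm when its wealth reaches $1/\delta$.

The difficult violations are local: the bound fails at some states but holds on average. Giacobbe et al. propose two ways of deciding when to bet. *Spatial* prediction consults earlier visits to nearby states, which are scarce in high dimension. *Temporal* prediction bets when recent scores were positive, and needs no revisits. In their experiments, temporal prediction helps on synthetic faults but gives essentially no gain on the other benchmarks. It alarms on 28.2% of control runs, against 29.7% for uniform weighting and 83.8% for spatial prediction.

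We ask how much the recent past of a run can reveal about a violation at the present state, and whether any monitor can do better in a large state space.

Our starting point is that, in a reversible system, the previous state and the next state are independent draws from the same distribution, given the present state. The last step, *read backwards*, is thus a free trial of the next one. If the certificate tends to rise from the present state, then it probably fell on the way there. Reversible systems include stationary birth–death chains, Metropolis chains and sampled overdamped Langevin dynamics.

We obtain three results.

1. A broad class of trend-following monitors detects only irreversibility. Their detection rate is at most the Jensen–Shannon divergence between a step and its reversal (Section 3.2).
2. We construct contrarian monitors whose power does not depend on the state space. The main one has a finite-sample guarantee without any mixing assumption (Section 3.3).
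3. We prove matching lower bounds for all monitors, including spatial monitors and monitors that do not bet (Section 4).

All proofs are in the appendices.

## 2 Dimension-free monitoring of supermartingale certificates

**Deployment.** Let $\mathcal X$ be a standard Borel space and $f:\mathcal X\to\mathbb R$ a bounded measurable certificate. A *deployment* is a time-homogeneous Markov chain with kernel $P$ whose transitions change $f$ by at most a known amount, which we scale to $1$. We write
$$\Delta_n=f(X_{n+1})-f(X_n),\qquad g=Pf-f .$$
Fix an allowance $c\in[0,1)$, as for stochastic barrier certificates. The deployment is *valid* if $g\le c$ everywhere. It has *unit steps* if $|\Delta_n|=1$ almost surely.

**Monitor.** A *monitor of level $\delta$* is a stopping time $\tau$ with $\mathbb P(\tau<\infty)\le\delta$ for every valid deployment and every initial law. A betting monitor chooses a predictable stake $\lambda_n\in[0,\bar\lambda]$, where $\bar\lambda=1/(1+c)$, and multiplies its wealth by $1+\lambda_n(\Delta_n-c)$. This is the scheme of Giacobbe et al. with loss bound $1+c$. By Ville's inequality, stopping when the wealth reaches $1/\delta$ gives level $\delta$ (see Ramdas et al., 2023).

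**Energy, roughness and irreversibility.** We study power against stationary deployments, with invariant law $\pi$. These satisfy $\mathbb E\,g(X_0)=0$, so the condition always holds on average. Let $\Pi$ and $\Pi^*$ be the laws of $(X_0,X_1)$ and $(X_1,X_0)$, and let $\bar\Pi=(\Pi+\Pi^*)/2$. The *energy*, *roughness* and *irreversibility* of the deployment are defined by
$$v(P)=\mathbb E\,g(X_0)^2,\qquad \alpha(P)^2=\mathbb E\,(g(X_1)-g(X_0))^2,\qquad J(P)=\mathrm{KL}(\Pi\,\|\,\bar\Pi).$$

A valid deployment has $(1+g)(c-g)\ge0$, and hence $v(P)\le c$. For $c=0$, the energy is positive exactly when violating states have positive probability. Roughness is a mean-square form of the temporal Lipschitz constant of Giacobbe et al. A stationary deployment is *reversible* if $J(P)=0$.

**Example 1 (A robot in a valley).** A robot is at distance $x\in\{0,\dots,N\}$ from its target. The terrain pulls it towards the middle, so that $x$ increases by one with probability $1-x/N$ and otherwise decreases by one. Take $f(x)=x$ and $c=0$. Then $g(x)=1-2x/N$, and the condition fails whenever $x<N/2$. This Ehrenfest chain is reversible, with $v(P)=1/N$ and $\alpha(P)=2/N$. Its drift changes slowly, so it looks well suited to temporal prediction.

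**Problem Statement.** If $\delta\to0$ with a finite system held fixed, a monitor has time to learn every state. We instead require a guarantee that is uniform over state spaces.

A stationary deployment has *correlation time at most $T$* if $\operatorname{Var}\sum_{k<n}\phi(X_k)\le Tn$ for all $n$ and all measurable $\phi:\mathcal X\to[-1,1]$. Every finite irreducible chain has a finite correlation time.

Let $\mathcal C$ be a class of stationary deployments, on arbitrary spaces and with arbitrary certificates. A rate $\rho>0$ is *achievable* if, for every $T$, there are level-$\delta$ monitors such that
$$\inf\ \mathbb P\big(\tau\le\rho^{-1}\log(1/\delta)\big)\longrightarrow1\qquad(\delta\to0).$$
The infimum ranges over the members of $\mathcal C$ with correlation time at most $T$. The monitors may know $\mathcal X$, $f$, $T$ and $\mathcal C$, but not $P$. The *dimension-free rate* $\rho^*$ of $\mathcal C$ is the supremum of the achievable rates, or zero if there are none.

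**Main result.** Set $I(u)=0$ for $u\le c$, and
$$I(u)=\frac{1+u}{4}\log\frac{1+u}{1+c}+\frac{1-u}{4}\log\frac{1-u}{1-c}\qquad(c<u\le1).$$

**Theorem 1 (Dimension-free rates).** *Let $0<v<1$, and consider stationary deployments with energy at least $v$.*

*(a) For the reversible ones, $\rho^*=I(v)$.*

*(b) For those with irreversibility at most $J$, we have $\rho^*\ge I(v-\sqrt{8vJ})$. If $J\ge v$, then $\rho^*=0$.*

*(c) Let $c=0$ and $7v\le\alpha\le2\sqrt v$. For the reversible ones with roughness at most $\alpha$,*
$$\frac{v^3}{128\,\alpha^2\log(32\alpha^2/v^2)}\ \le\ \rho^*\ \le\ \frac{44\,v^3}{\alpha^2}.$$
*For the subclass with unit steps, $v^3/(16\alpha^2)\le\rho^*\le44v^3/\alpha^2$.*

Thus, for reversible systems, the threshold for dimension-free detection is exactly $v>c$. For $c=0$, the rate is about $v^2/4$ when $v$ is small, and irreversibility of order $v$ is necessary and sufficient to hide the violation. The range in (c) is complete up to a constant, since reversible systems satisfy $2v(P)\le\alpha(P)\le2\sqrt{v(P)}$.

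## 3 Temporal prediction as time reversal

### 3.1 The sign of past scores

Write $S_n^m=\Delta_{n-m}+\dots+\Delta_{n-1}$ for the change of the certificate over the last $m$ steps. Let $s_+$ and $s_-$ denote the positive and negative parts of $s$. Inner products are taken in $L^2(\pi)$.

**Lemma 2 (Past and future scores).** *Consider a stationary deployment.*

*(i) We have $\mathbb E[-\Delta_{n-1}\Delta_n]\ge v(P)-\sqrt{8v(P)J(P)}$.*

*(ii) If it is reversible, then $v(P)\le\alpha(P)/2$, and*
$$A_m:=-\mathbb E[S_n^m\Delta_n]=\sum_{j=0}^{m-1}\langle g,P^jg\rangle\ \ge\ \Big(m\,v(P)-\tfrac14m(m-1)\,\alpha(P)^2\Big)_+ .$$

*(iii) If it also has unit steps, then*
$$\mathbb E[(S_n^m)_+\Delta_n]=-A_m/2,\qquad \mathbb E[(S_n^m)_-\Delta_n]=A_m/2,\qquad \mathbb E[(S_n^m)_-^2]\le m/2 .$$

Every nonincreasing, summable temporal kernel is a nonnegative combination of windows. By (ii), on a reversible system its weighted score sum has nonpositive covariance with the next score. Temporal regularity does not prevent this. It controls the mean of a past score given that score's own past, whereas the monitor sees the score together with the state to which it led.

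Part (iii) applies directly to the moment strategy of Giacobbe et al. With $c=0$, unit steps and a cutoff window of length $m$, its stake is $(S_n^m)_+/(2m)$. Its expected log return is therefore at most $-A_m/(4m)\le0$ for every $m$.

### 3.2 Trend-following strategies

We next consider monitors that restart their bets, or average over stakes that change in time. Let $(Z_k)$ be a stationary reversible chain on a finite set, independent of the deployment. Let $\lambda(z,z')=\lambda(z',z)\in[0,\bar\lambda]$. The associated *tracking account*, launched at time $s$, has wealth
$$G_{s,t}=\mathbb E_Z\prod_{k=s}^{t-1}\big(1+\lambda(Z_k,Z_{k+1})(\Delta_k-c)\big).$$
This includes constant stakes, fixed finite mixtures of them, and fixed-share switching between them (Herbster and Warmuth, 1998; see Appendix A).

A *tracking monitor* divides one unit of capital among copies of this account by any predictable funding rule. Its wealth is a convex combination of $1$ and the $G_{s,t}$. It therefore cannot alarm before
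$$\sigma=\inf\{t:\ G_{s,t}\ge1/\delta\text{ for some }s<t\}.$$

**Theorem 3 (Tracking detects only irreversibility).** *Every stationary reversible deployment, valid or not, satisfies*
$$\mathbb P(\sigma\le n)\le n\delta .$$
*Every stationary deployment satisfies, for $n\delta<1$,*
$$\mathbb P(\sigma\le n)\le\frac{nJ(P)+\log2}{\log(1/(n\delta))}.$$

The first inequality is the false-alarm bound that a CUSUM rule satisfies under its null hypothesis. Here it holds under every reversible *alternative* as well. By the second, a tracking monitor cannot achieve a rate above $J(P)$, even if it is tuned to $P$.

### 3.3 Contrarian strategies

Our main monitor gives step $k$ the weight $\omega_k=(1-\Delta_{k-1})/2$, which is largest after a fall. It maintains two counters,
$$U_n=\sum_{k=1}^n\omega_k\frac{1+\Delta_k}{2},\qquad V_n=\sum_{k=1}^n\omega_k\frac{1-\Delta_k}{2}.$$
For unit steps, these count the patterns "down, up" and "down, down". It alarms when
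$$M_{n+1}=\frac1{1-c}\int_c^1F_n(u)\,du,\qquad F_n(u)=\Big(\frac{1+u}{1+c}\Big)^{U_n}\Big(\frac{1-u}{1-c}\Big)^{V_n},$$
reaches $1/\delta$. The monitor sees only certificate increments and has no tuning parameter.

**Theorem 4 (Two-counter monitor).** *This monitor has level $\delta$. Suppose that $P$ is reversible with respect to $\pi$, and that the initial law has density at most $K$ with respect to $\pi$. Let $\hat v_n=\frac1n\sum_{k=1}^ng(X_k)^2$. For every $n\ge1$ and $\gamma\in(0,1)$, with probability at least $1-\gamma$,*
$$\log M_{n+1}\ \ge\ n\,I\Big(\hat v_n-\sqrt{32\log(4K/\gamma)/n}\Big)-\log(n+1).$$

Reversibility is used only for power. The bound depends on the energy that the run actually encounters, so it needs no ergodicity. The same monitor achieves the rates in Theorem 1(a) and (b) without knowing $v$ or $J$.

When the drift varies slowly, a longer window is better. Let $[s]_b$ denote $s$ clipped to $[-b,b]$.

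**Theorem 5 (Contrarian windows).** *Let $c=0$, $0<v\le\min\{1,\alpha/2\}$ and $m=\lceil2v/\alpha^2\rceil$. Consider a stationary reversible deployment with $v(P)\ge v$ and $\alpha(P)\le\alpha$.*

*(i) For unit steps, the stake $\frac v4(S_n^m)_-$ has expected log return at least $v^3/(16\alpha^2)$.*

*(ii) In general, set $L=\log(64/(mv))$ and $b=\sqrt{2mL}$. The stake $\frac{v}{32L}(b-[S_n^m]_b)$ has expected log return at least $v^3/\big(128\alpha^2\log(32\alpha^2/v^2)\big)$.*

*Both stakes lie in $[0,1/2]$ on every path.*

The stake in (i) is the moment stake, rescaled and with its sign reversed.

**Example 2.** For the robot of Example 1 with $N\ge3$, we have $A_m=\frac12(1-(1-2/N)^m)>0$. The moment strategy loses wealth exponentially fast for every window length. A tracking monitor needs at least $1/(2\delta)$ steps to alarm with probability one half. The contrarian stake gains at rate at least $1/(64N)$. This is within a factor of $32$ of an oracle that knows $g$, whose rate is at most $\mathbb E\,g_+^2=1/(2N)$.

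## 4 Optimality

The lower bounds rest on an exact description of what reversibility contributes. It also accounts for any coarse spatial information that the monitor has.

**Views and profiles.** A *view* is a measurable map $Y$ from $\mathcal X$ to a finite set of *cells*, known to the monitor, such that $f$ is constant on each cell. Write $Y_n=Y(X_n)$ and $p(x,y)=P(x,Y^{-1}(y))$. The *profile* of a stationary deployment is the law of the pair $(Y(X_0),p(X_0,\cdot))$. It determines the distribution of the violation, but not which states of a cell are responsible for it.

For a cell $y$ and a law $\nu$ of the next cell, the best expected log return is
$$\Gamma(y,\nu)=\max_{0\le\lambda\le\bar\lambda}\ \sum_{y'}\nu(y')\log\big(1+\lambda(f(y')-f(y)-c)\big)\in[0,\log2].$$

**Theorem 6 (Reversibility is worth one sample).** *Fix a stationary, irreducible, reversible deployment on a finite set, together with a view. Define*
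$$\rho_0=\mathbb E\,\Gamma\big(Y_1,\mathrm{Law}(Y_2\mid Y_1)\big),\qquad \rho_1=\mathbb E\,\Gamma\big(Y_1,\mathrm{Law}(Y_2\mid Y_0,Y_1)\big).$$
*The class of all stationary deployments with the same profile has dimension-free rate $\rho_0$. The subclass of reversible ones has dimension-free rate $\rho_1$.*

Given $X_1$, the cells $Y_0$ and $Y_2$ are independent with law $p(X_1,\cdot)$. Hence $\rho_1$ is the rate of a bettor who sees the current cell and one independent trial of the next step. In the worst case, longer histories, the exact state and tests other than betting add nothing.

**Spatial regularity.** The hard deployments attach a label in $\{0,1\}^d$ to each cell, with $d=O(\log\log(1/\delta))$. They embed in $\mathbb R^{d+2}$ with all states at distance at least one, so $g$ is $2$-Lipschitz. The lower bounds therefore survive the spatial regularity hypothesis of Giacobbe et al. Those in Theorem 1 also let the range of $f$ grow. When a small range is known, Theorem 6 can give a better rate.

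## 5 Related work

The closest work is that of Giacobbe et al. (2026). Their power bound concerns a violation that persists throughout a block, together with a constant stake tuned to it. Cao et al. (2026) monitor barrier certificates with a stake driven by a discounted sum of recent increments, and Lemma 2(ii) applies to that sum. Kurečka et al. (2026) compete with the best linear bet on user-supplied features. Sethi et al. (2026) attain the optimal rate for a fixed finite chain as $\delta\to0$. To our knowledge, no earlier work gives optimal rates for local violations uniformly over state spaces, or uses reversibility to choose stakes.

Several ingredients are classical. The reversal of drift under time reversal appears in Nelson (1967), and the spectral form of reversible autocovariances in Geyer (1992). Besag and Clifford (1989) run chains backwards to obtain test samples. Lo and MacKinlay (1990) relate contrarian profits to serial dependence. We use the forward–backward martingales of Lyons and Zheng (1988). Lemma 7 follows the path comparison in Peyre's (2008) proof of Carne's bound, and its fixed-length case also follows from Berger's power inequality (see Pearcy, 1966). Run-length bounds under the null go back to Lorden (1971); see also Shin et al. (2024). The Jensen–Shannon measure of irreversibility is due to Feng and Crooks (2008). Our lower bounds use the projection of Honda and Takemura (2010) and a birthday argument of the kind used by Goldreich and Ron (2002).

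## 6 Conclusion

On reversible systems, the recent past locates violations at a rate independent of the state space, and simple contrarian monitors use it optimally. They can be mixed with existing experts without affecting validity.

Our results assume bounded steps, a constant allowance, and a stationary or warm start. For general steps, a logarithmic gap remains in Theorem 1(c). Theorem 3 does not cover arbitrary plug-in rules or state-dependent loss bounds. We ran no experiments, and we do not claim that the benchmarks of Giacobbe et al. are reversible.

## Appendix A. Time reversal

Let $P^*$ be the kernel of the reversed stationary chain. Put $g^*=P^*f-f$ and $\tilde\Delta_n=-\Delta_{n-1}$. Then $\mathbb E[\tilde\Delta_n\mid X_n,X_{n+1},\dots]=g^*(X_n)$. The kernel $\bar P=(P+P^*)/2$ is reversible, and its stationary pair law is $\bar\Pi$.

We write $\mathrm{kl}$ for binary relative entropy, and use
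$$\mathrm{kl}(p\|q)\ge p\log(1/q)-\log2,\qquad \mathrm{kl}\big(\tfrac{1+t}2\big\|\tfrac12\big)\le t^2. \tag{1}$$

**Proof of Lemma 2.** *(i)* The past and the future are independent given $X_n$, so $\mathbb E[\tilde\Delta_n\Delta_n]=\langle g^*,g\rangle$. The drift of $\bar P$ is $(g+g^*)/2$. Pinsker's inequality gives
$$\tfrac14\big(g(x)-g^*(x)\big)^2\le2\,\mathrm{KL}\big(P(x,\cdot)\,\|\,\bar P(x,\cdot)\big).$$
Integrating yields $\|g-g^*\|^2\le8J(P)$. Now apply Cauchy–Schwarz to $\langle g^*,g\rangle=v(P)-\langle g-g^*,g\rangle$.

*(ii)* Here $g^*=g$. Conditioning on $X_{n-j+1}$ gives $\mathbb E[\Delta_{n-j}\Delta_n]=-\langle g,P^{j-1}g\rangle$ for $j\ge1$, which proves the formula for $A_m$. The operator $P$ is self-adjoint with spectrum in $[-1,1]$. On this interval, $\sum_{j<m}s^j\ge0$ and $s^j\ge1-j(1-s)$. Since $\langle g,g-Pg\rangle=\alpha(P)^2/2$, the spectral theorem gives the lower bound. Finally,
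$$2v(P)=-\mathbb E\big[\Delta_0(g(X_1)-g(X_0))\big]\le\alpha(P).$$

*(iii)* Write $S=S_n^m$ and $S'=S+\Delta_n$. Reversing a window negates its sum, so $S$ and $S'$ each have a symmetric law. Checking the cases $S>0$, $S=0$ and $S<0$ shows that
$$S'|S'|-S|S|=2|S|\Delta_n+\operatorname{sgn}(S+S').$$
The last term is the sign of whichever of $S,S'$ is odd, and the parity of $m$ determines which one that is. Taking expectations gives $\mathbb E[|S|\Delta_n]=0$. The first two claims follow from $S_\pm=(|S|\pm S)/2$. The third follows from symmetry and $\mathbb E S^2=m-2\sum_{j=1}^{m-1}A_j\le m$. ∎

**Lemma 7 (Two-sided path inequality).** *Let $(X_k)$ be a stationary reversible chain. Let $e$ be a measurable function with $e(x,y)\ge0$ and $e(x,y)+e(y,x)\le2$ for $\Pi$-almost every $(x,y)$. For $n\ge1$, let $\mathcal A_n$ be a measurable set of $n$-step paths. Suppose that no path in $\bigcup_n\mathcal A_n$ is a proper prefix or a proper suffix of another. Then*
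$$\sum_{n\ge1}\mathbb E\Big[\mathbf 1\{X_{0:n}\in\mathcal A_n\}\prod_{k<n}e(X_k,X_{k+1})\Big]\le1 .$$

**Proof.** Put $a(x,y)=(e(x,y)-e(y,x))/2$, and redefine $a$ as zero on the symmetric null set where the hypotheses fail. Then $a$ is antisymmetric, $|a|\le1$, and $e\le1+a$ almost everywhere. It suffices to treat $e=1+a$. By scaling $a$ and using Fatou's lemma, we may assume $\sup|a|<1$.

Let $b(x)=\int a(x,y)P(x,dy)$, so that $\int b\,d\pi=0$. Let $\mathbb Q_\pm$ be the Markov chains with initial laws $(1\pm b)\pi$ and kernels
$$\frac{1\pm a(x,y)}{1\pm b(x)}\,P(x,dy).$$
Let $L_\pm$ be their path densities with respect to the stationary chain. For a path $x=x_{0:n}$ with reversal $\bar x$, write $G=\prod_{k<n}(1+a(x_k,x_{k+1}))$. Antisymmetry gives
$$L_+(x)=\frac{G}{\prod_{k=1}^{n-1}(1+b(x_k))},\qquad L_-(\bar x)=\frac{G}{\prod_{k=1}^{n-1}(1-b(x_k))}.$$
Hence $G\le\sqrt{L_+(x)L_-(\bar x)}\le\frac12(L_+(x)+L_-(\bar x))$. By reversibility, the sum in the lemma is at most
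$$\tfrac12\sum_n\mathbb Q_+(X_{0:n}\in\mathcal A_n)+\tfrac12\sum_n\mathbb Q_-(X_{0:n}\in\bar{\mathcal A}_n),$$
where $\bar{\mathcal A}_n$ consists of the reversed paths. The events in the first sum are disjoint by the prefix condition. Those in the second are disjoint by the suffix condition. ∎

**Proof of Theorem 3.** *Step 1: We treat reversible deployments.* Since $Z$ is stationary, $G_{s,t}$ is a function $G(X_{s:t})$ of the window alone. Call a path *minimal* if it has $G\ge1/\delta$ and no proper contiguous subpath does. The minimal paths satisfy the prefix and suffix conditions.

The chain $(X_k,Z_k)$ is reversible. The function
$$e((x,z),(y,z'))=1+\lambda(z,z')(f(y)-f(x)-c)$$
and its transpose sum to at most $2$, because $c\ge0$. Apply Lemma 7 to the paths whose $X$-component is minimal. This gives
$$\sum_j\mathbb P(X_{0:j}\text{ is minimal})\le\delta\sum_j\mathbb E\big[G(X_{0:j});\,X_{0:j}\text{ is minimal}\big]\le\delta .$$
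If $\sigma\le n$, then a minimal path starts at one of the times $0,\dots,n-1$. Stationarity and a union bound give $\mathbb P(\sigma\le n)\le n\delta$.

*Step 2: We compare with $\bar P$.* By the chain rule, the relative entropy between the stationary laws of $X_{0:n}$ under $P$ and $\bar P$ is $nJ(P)$. Under $\bar P$, the event $\{\sigma\le n\}$ has probability at most $n\delta$. Data processing and (1) give the second claim. ∎

**Fixed share.** This prior draws a stake from a finitely supported law $\eta$, and redraws it at each step with probability $q$. Let $Z_k=*$ if a redraw occurs just before step $k$, and let $Z_k$ be the retained stake otherwise. The only moves of $Z$ between distinct states are $z\to*$, with probability $q$, and $*\to z$, with probability $(1-q)\eta(z)$. Hence $Z$ is reversible. Given $Z$, the stake at step $k$ equals whichever of $Z_k,Z_{k+1}$ is not $*$. If both are $*$, it is an independent draw from $\eta$. Averaging over these draws gives a tracking account.

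## Appendix B. Power

**Proof of Theorem 4.** *Step 1: We check validity.* Fix $u\in[c,1)$. Apply the weighted AM–GM inequality to the numbers $\frac{1+u}{1+c}$, $\frac{1-u}{1-c}$ and $1$, with weights $\omega_k\frac{1+\Delta_k}2$, $\omega_k\frac{1-\Delta_k}2$ and $1-\omega_k$. This yields
$$\frac{F_k(u)}{F_{k-1}(u)}\le1+\omega_k\frac{u-c}{1-c^2}(\Delta_k-c).$$
The right side is a bet with an admissible predictable stake. Thus $M$, with $M_0=M_1=1$, is a nonnegative supermartingale under every valid deployment. Ville's inequality gives level $\delta$.

*Step 2: We bound the cost of mixing.* Since $U_n+V_n\le n$, the function $F_n^{1/n}$ is a weighted geometric mean of nonnegative affine functions, and is therefore concave. For any $u\in[c,1)$, it dominates the tent function on $[c,1]$ with apex $(u,F_n(u)^{1/n})$. Integrating the $n$-th power gives
$$M_{n+1}\ge F_n(u)/(n+1). \tag{2}$$

*Step 3: We control the counters.* Assume first that the chain is stationary, and write $g_k=g(X_k)$. With sums over $1\le k\le n$, expansion gives
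$$4U_n=n+n\hat v_n+(\Delta_n-\Delta_0)+\sum\tilde\Delta_k(\Delta_k-g_k)+\sum g_k(\tilde\Delta_k-g_k),$$
$$4V_n=n-n\hat v_n-\sum(\tilde\Delta_k+1)(\Delta_k-g_k)-\sum(g_k-1)(\tilde\Delta_k-g_k).$$
In each line, the first sum is a martingale in forward time. By reversibility, the second is a martingale in reversed time. The conditional ranges of the increments have length at most $2$ in the first line and at most $4$ in the second.

Put $r=\sqrt{2n\log(4K/\gamma)}\ge1$. By the Azuma–Hoeffding inequality, with probability at least $1-\gamma/K$, the four sums are at least $-r$, $-r$, $-2r$ and $-2r$, respectively. For the given initial law, the failure probability is at most $K$ times larger.

On this event, $u=\hat v_n-4r/n<1$ satisfies $4U_n\ge n(1+u)$ and $4V_n\le n(1-u)$. If $u>c$, then $\log F_n(u)\ge nI(u)$. Otherwise we use $F_n(c)=1$. In both cases, (2) completes the proof. ∎

**Proof of Theorem 5.** The choice of $m$ and Lemma 2(ii) give $A_m\ge m\,v(P)/2$. Moreover, $mv\le2v^2/\alpha^2+v\le3/2$. Write $S=S_n^m$. We use $\log(1+x)\ge x-x^2$ for $x\ge-1/2$.

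*(i)* The stake is at most $mv/4\le3/8$. By Lemma 2(iii), its expected log return is at least
$$\frac{vA_m}{8}-\frac{mv^2}{32}\ge\frac{mv^2}{32}\ge\frac{v^3}{16\alpha^2}.$$

*(ii)* Put $a=v/(32L)$, so that the stake is $\lambda=a(b-[S]_b)$. Since $L>3$, we have $\lambda\le2ab=mv/(8b)<1/2$.

Apply Lemma 7 to all $m$-step paths, with $e(x,y)=\exp(\theta(f(y)-f(x)))/\cosh\theta$. It gives $\mathbb E\exp(\theta S)\le\exp(m\theta^2/2)$ for every real $\theta$. Consequently,
$$\mathbb E(|S|-b)_+^2\le\int_0^\infty4t\,e^{-(b^2+t^2)/(2m)}\,dt=4me^{-L}=m^2v/16 .$$
Using $\mathbb E\Delta_n=0$ and Cauchy–Schwarz,
$$\mathbb E[\lambda\Delta_n]=a\big(A_m+\mathbb E[(S-[S]_b)\,g(X_n)]\big)\ge a\big(A_m-\tfrac m4\sqrt{v\,v(P)}\big)\ge\frac{amv}4 .$$
By the symmetry of $S$, we have $\mathbb E\lambda^2\le2a^2b^2$. The expected log return is therefore at least $amv/4-2a^2b^2=mv^2/(256L)$. Finally, $m\ge2v/\alpha^2$, and hence $L\le\log(32\alpha^2/v^2)$. ∎

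**Lemma 8 (From growth to rate).** *Fix $m$, $H$ and $r>0$. Suppose that a monitor alarms when its wealth $M$ reaches $1/\delta$, and that throughout a class $\mathcal C$,*
$$\log M_{n+m}\ge\sum_{k<n}h_k-\log(n+1),\qquad h_k=h(X_k,\dots,X_{k+m+1}),$$
*with $|h_k|\le H$ almost surely and $\mathbb Eh_k\ge r$. Then the monitor achieves every rate below $r$.*

**Proof.** Let $\mathcal F_k=\sigma(X_{0:k})$. Decompose $h_k$ as $\mathbb E[h_k\mid X_k]$ plus the differences $\mathbb E[h_k\mid\mathcal F_{k+j}]-\mathbb E[h_k\mid\mathcal F_{k+j-1}]$ for $1\le j\le m+1$. For each $j$, these differences are orthogonal in $k$. With correlation time at most $T$, the standard deviation of $\sum_{k<n}h_k$ is thus at most $H\sqrt n(\sqrt T+m+1)$. Apply Chebyshev's inequality with $n+m=\lfloor\rho^{-1}\log(1/\delta)\rfloor$ and $\rho<r$. ∎

**Achievability in Theorem 1.** Part (a) is the case $J=0$ of (b). Put $u=v-\sqrt{8vJ}$, and assume $u>c$, since otherwise there is nothing to prove. Then $v>8J$, and $t\mapsto t-\sqrt{8tJ}$ increases on $[v,1]$. Lemma 2(i) therefore gives $w:=\mathbb E[\tilde\Delta_k\Delta_k]\ge u$. The increments of $\log F_k(u)$ are bounded and have mean
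$$\frac{1+w}4\log\frac{1+u}{1+c}+\frac{1-w}4\log\frac{1-u}{1-c}\ \ge\ I(u).$$
Apply (2) and Lemma 8. For (c), apply Lemma 8 to the stakes of Theorem 5, placing no bet during the first $m$ steps. ∎

## Appendix C. Lower bounds

**Lifts.** A *model* is a deployment on a finite set $\mathcal Z$, with a view $Y$ into a cell set $\mathcal Y$. Its *lifts* live on $\mathcal Y\times\{0,1\}^d$ and are defined as follows.

- For each cell $y$ in the range of $Y$, partition $\{y\}\times\{0,1\}^d$ into blocks $B_z$, indexed by $z\in Y^{-1}(y)$. Each block has size at least $\lfloor2^d/|\mathcal Z|\rfloor\ge1$.
- From any state of $B_z$, move with probability $P(z,z')$ to a uniform state of $B_{z'}$.
- Start uniformly in the block of the model's initial state. States in other cells are absorbing.

Lifting preserves validity and stationarity. It also preserves the profile, energy, roughness, irreversibility and unit steps. Given the model's path, the labels are independent, so lifting increases the correlation time by at most one.

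**Lemma 9 (Masking).** *Let $P$ be a stationary irreducible model and $Q$ a valid model with the same cell set. Suppose that the relative entropy of the cell path $Y_{0:n}$ under $P$, with respect to its law under $Q$, is at most $nr+O(1)$. Then every class containing all lifts of $P$ has $\rho^*\le r$.*

**Proof.** Let $\rho$ be achievable. Put $n=\lfloor\rho^{-1}\log(1/\delta)\rfloor$ and $d=\lceil3\log_2n\rceil$, and consider the corresponding monitor on $\mathcal Y\times\{0,1\}^d$. Given a cell path $y_{0:n}$, draw labels uniformly without replacement within each cell. Let $\psi(y_{0:n})$ be the probability that the monitor alarms by time $n$ on the resulting input.

For each model, fix a lift and permute the labels of every cell independently and uniformly. Given the model's path, the probability that a state is repeated by time $n$ is at most $\varepsilon=O(n^2/2^d)=o(1)$. The event of no repetition does not depend on the permutations. On this event, the labels have exactly the law used to define $\psi$.

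Every lift of $Q$ is valid. Averaging over the permutations gives $(1-\varepsilon)\,\mathbb E_Q\psi\le\delta$. Likewise, some lift of $P$ triggers an alarm by time $n$ with probability at most $\mathbb E_P\psi+\varepsilon$. The lifts of $P$ have a common bound on their correlation time, so achievability forces $\mathbb E_P\psi\to1$. Data processing and (1) now give
$$nr+O(1)\ge(1-o(1))\log\frac1{2\delta}.$$
Hence $r\ge\rho$. ∎

**Lemma 10 (Projection).** *Let $\nu$ be a law on cells $y'$ with $|f(y')-f(y)|\le1$. Adjoin a cell $y^-$ with $f(y^-)=f(y)-1$, and write $D(y')=f(y')-f(y)-c$. There is a law $q$ on $\operatorname{supp}\nu\cup\{y^-\}$ with $\sum qD\le0$ and $\mathrm{KL}(\nu\|q)=\Gamma(y,\nu)$.*

**Proof.** Let $\lambda$ attain $\Gamma(y,\nu)$, and put $q=\nu/(1+\lambda D)$ on the support of $\nu$. The derivative of the objective at $\lambda$ is $h=\sum qD$, and $\sum q=1-\lambda h$. If $\lambda<\bar\lambda$, optimality gives $h\le0$ and $\lambda h=0$, as required. If $\lambda=\bar\lambda$, then $h\ge0$. We assign the missing mass $\bar\lambda h$ to $y^-$, which changes the mean of $D$ to $h-\bar\lambda h(1+c)=0$. In both cases, $\mathrm{KL}(\nu\|q)=\sum\nu\log(1+\lambda D)$. ∎

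**Proof of Theorem 6.** *Step 1: We achieve the rates.* The profile determines the law of $(Y_1,Y_2)$. For reversible deployments it also determines the law of $(Y_0,Y_1,Y_2)$, because $Y_0$ and $Y_2$ are conditionally independent with law $p(X_1,\cdot)$. Use the stakes that attain $\Gamma$ in the definitions of $\rho_0$ and $\rho_1$. Their log returns take finitely many finite values almost surely, so Lemma 8 applies.

*Step 2: We construct two models with the given profile.* Let $\Phi(y,y')=\sum_{x:Y(x)=y}\pi(x)p(x,y')$, which is symmetric. For states $x,x'$ in cells $y,y'$, define
$$P_0(x,x')=p(x,y')\frac{\pi(x')}{\pi(Y^{-1}(y'))},\qquad P_1(x,x')=p(x,y')\frac{\pi(x')\,p(x',y)}{\Phi(y,y')}, \tag{3}$$
with $0/0=0$. Summing over the states $x'$ of cell $y'$ gives $p(x,y')$ in both cases. The law $\pi$ is stationary for $P_0$, and $P_1$ satisfies detailed balance. Hence both models have the given profile. They are irreducible, because they allow every transition of the original deployment.

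Under $P_0$, the law of $X_k$ given $Y_{0:k}$ is $\pi$ conditioned on the cell $Y_k$. Under $P_1$, for $k\ge1$, it is proportional to $\pi(\cdot)\,p(\cdot,Y_{k-1})$ on that cell. The cell process of $P_j$ is therefore a Markov chain of order $j+1$. By Step 1, its transition laws are those appearing in $\rho_j$.

*Step 3: We construct valid models.* The state of $Q_j$ records the last $j+1$ cells, or all cells so far if there are fewer. Its view is the last recorded cell, and its initial cell has the stationary law. We include only records that have positive probability under $P_j$.

From each record, $Q_j$ draws the next cell from the projection, given by Lemma 10, of the corresponding conditional law under $P_j$. The adjoined cells are absorbing. Then $Q_j$ is valid. By the chain rule, the relative entropy of the cell paths is $n\rho_j+O(1)$. By Lemma 9, every class containing all lifts of $P_j$ has rate at most $\rho_j$. ∎

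**Upper bounds in Theorem 1(a) and (b).** Take cells $0,\dots,R$ with $R\ge2$ and $f(y)=y$. Each interior cell contains two states, which move up with probabilities $(1\pm\sqrt v)/2$ and otherwise move down. Each end cell contains one state, which moves inwards. Give every state mass $1/(2R)$.

Then $\Phi=1/(2R)$ on adjacent cells, so (3) defines a reversible model $P_1$ and a stationary model $P_0$. Both are irreducible because $v<1$. Both have energy $v(1-1/R)+1/R\ge v$.

Under $P_1$, on entering an interior cell from above, each of its states has probability $(1+g)/2$. The next increment therefore has mean $v$. On entering from below, it has mean $-v$. A step of $\pm1$ with mean $t$ has $\Gamma=2I(t)$. Entries from above have total probability at most $1/2$, and the end cells have total mass $1/R$. Thus
$$\rho_1\le I(v)+\frac{\log2}R,\qquad \rho_0\le\frac{\log2}R ,$$
where the second bound holds because the mean increment from an interior cell is zero.

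It remains to bound $J(P_0)$. Every symmetric law $\Sigma$ on pairs satisfies
$$\mathrm{KL}(\Pi\|\Sigma)=\mathrm{KL}(\Pi\|\bar\Pi)+\mathrm{KL}(\bar\Pi\|\Sigma).$$
Let $\Sigma$ be the pair law of the chain that performs reflecting simple random walk on the cells and picks a uniform state in each. By (1),
$$J(P_0)\le\mathrm{KL}(\Pi\|\Sigma)\le\mathrm{kl}\big(\tfrac{1+\sqrt v}2\big\|\tfrac12\big)\le v .$$
Apply Step 3 of the preceding proof and let $R\to\infty$. ∎

**Upper bound in Theorem 1(c).** *Step 1: We construct the model.* Put $N=\lceil7v/\alpha^2\rceil$. The assumptions give $2\le N\le11v/\alpha^2$ and $Nv<1/4$. Hence $\theta=\sqrt{Nv}/(1-1/N)\le1$.

The state is $(z,w)\in\{0,\dots,N\}\times\mathbb Z_{2R}$, with $R\ge2$. Its cell is $w$, and $f(w)$ is the distance from $w$ to $0$ on the cycle. Let $\beta$ be the $\mathrm{Binomial}(N,1/2)$ law. Each step adds a sign $\xi$ to $w$, as follows.

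- With probability $1/N$, the step is a *refresh*: $z$ is redrawn from $\beta$, and $\xi$ is an independent fair sign.
- Otherwise $z$ makes one step of the chain in Example 1. The sign $\xi$ copies this step with probability $\theta$, and is otherwise an independent fair sign.

Each kind of move is reversible with respect to $\beta\times\text{uniform}$. The model is irreducible and has unit steps.

Let $b(z)=\mathbb E[\xi\mid z]=\sqrt{Nv}\,(1-2z/N)$. Under $\beta$, this is $\sqrt{v/N}$ times a sum of $N$ independent fair signs. Therefore
$$\mathbb Eb^2=v,\qquad \mathbb E(b(z_1)-b(z_0))^2\le\frac{4v}N+\frac{2v}N\le\frac67\alpha^2 .$$
The drift $g$ equals $b(z)$ on one arc of the cycle and $-b(z)$ on the other, and $|g|=1$ at $w\in\{0,R\}$. Thus $v(P)\ge v$, and $\alpha(P)^2\le\frac67\alpha^2+8/R\le\alpha^2$ for large $R$.

*Step 2: We choose the valid model.* Let $Q$ be simple random walk on the cycle, started uniformly and modified at $w=0$. From there it moves to each neighbour with probability $1/4$, and otherwise to an absorbing cell with $f=-1$. This model is valid. Under $P$, the signs are independent of $w_0$. By the chain rule and (1), the relative entropy of the cell paths is at most
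$$\sum_{k<n}\mathbb E\,\hat b_k^2+\frac{n\log2}{2R},\qquad \hat b_k=\mathbb E[b(z_k)\mid\xi_0,\dots,\xi_{k-1}]. \tag{4}$$

*Step 3: We bound what the signs reveal.* Write $\mathrm{MI}$ for mutual information. Since $\int e^{tb}\,d\beta\le e^{vt^2/2}$, the variational formula for relative entropy gives $(\int b\,d\mu)^2\le2v\,\mathrm{KL}(\mu\|\beta)$ for every law $\mu$. Apply this to the conditional law of $z_k$ and then reverse time:
$$\mathbb E\,\hat b_k^2\le2v\,\mathrm{MI}(z_k;\xi_{0:k-1})=2v\,\mathrm{MI}(z_0;\xi_{0:k-1}).$$

Let $\zeta\ge0$ be the index of the first refresh. It is independent of $z_0$ and has mean $N-1$. Given $\zeta$, the signs from index $\zeta$ onwards are independent of $z_0$ and of the earlier signs. Hence
$$\mathrm{MI}(z_0;\xi_{0:k-1})\le\mathrm{MI}(z_0;\xi_{0:\zeta-1}\mid\zeta).$$

Given $\zeta=s$, each $z_j$ with $j<s$ has law $\beta$. The mean of $\xi_j$ given the full past is then $b(z_j)/(1-1/N)$. Mutual information is at most the expected relative entropy from the law of the signs given $z_0$ to the law of independent fair signs. By the chain rule, (1) and Jensen's inequality, this is at most $sv/(1-1/N)^2$. Averaging over $\zeta$ gives
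$$\mathrm{MI}(z_0;\xi_{0:k-1})\le\frac{Nv}{1-1/N}\le2Nv .$$

Thus $\mathbb E\,\hat b_k^2\le4Nv^2\le44v^3/\alpha^2$. Substitute this into (4), apply Lemma 9, and let $R\to\infty$. ∎
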